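# Approximate Symmetries of ReLU Networks: Similar Functions Have Similar Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems compare ReLU networks that compute exactly the same function. Trained networks agree only approximately, and in a wide network a fixed error is far larger than the contribution of any single neuron. Does the function still constrain the neurons? We prove that it does, with a tolerance independent of the width. Consider a network of bounded depth whose layers, including input and output, have comparable widths, and which satisfies an incoherence condition that holds with high probability at standard initialization. Let a second network of bounded depth and spectral norms approximate it to a small constant error on Gaussian inputs. If the second network has no more neurons than the first, then it has the same depth and nearly the same widths, neurons and weights, up to permutation and positive scaling. If it is larger by any constant factor, then it is at least as deep, and most pre-activations of the first network are close to linear combinations of boundedly many of its neurons. We also describe four mechanisms by which approximate symmetries do arise.

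## 1. Introduction

A neural network is trained and evaluated through the function it computes, but it is interpreted and compared with other networks through its neurons. Passing from the function to the neurons is ambiguous. For ReLU networks, two ambiguities are always present:

- **Permutation (P).** The neurons of a hidden layer can be relabeled.
- **Scaling (S).** The pre-activation of a neuron can be multiplied by $\lambda>0$ if its outgoing weights are divided by $\lambda$.

Grigsby, Lindsey and Rolnick (2023) call any further ambiguity a *hidden symmetry*. They prove that if no layer is narrower than the input, then a positive-measure set of parameters has none. Part of their motivation is the observation that independently trained networks compute similar functions and may have similar parameters once symmetries are accounted for.

That observation concerns similar functions, whereas identifiability concerns equal ones. The difference grows with the width $n$. One neuron typically accounts for about a $1/n$ fraction of the variance of the output. A network that is allowed a fixed error can therefore ignore any given bent hyperplane, and any given intersection of bent hyperplanes. These are the objects from which exact identifiability proofs read off the weights. It is natural to ask whether a wide network can be imitated to fixed accuracy by a network with unrelated neurons.

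Our main results answer this for Gaussian inputs and networks with bounded depth, bounded spectral norms and comparable widths:

- We prove (Theorem 4.1) that an approximate copy of an *incoherent* network, with no more neurons, has nearly the same architecture, neurons and weights up to (P) and (S). The accuracy required does not depend on the width. No genericity is assumed of the copy.
- We prove (Theorem 4.2) that a copy larger by any constant factor still represents most hidden pre-activations of the original linearly, each through boundedly many neurons.
- We show that randomly initialized networks are incoherent (Proposition 4.3). We also show that it suffices to fit a number of noisy labels proportional to the number of parameters (Corollary 4.4).
- We describe four mechanisms (Section 5) that explain the form of these conclusions.

## 2. Related Work

One line of work studies exact identifiability. Rolnick and Kording (2020) recover parameters from bent hyperplanes under geometric conditions. Phuong and Lampert (2020) treat non-widening architectures, and Grigsby et al. (2023) treat architectures at least as wide as their input. Grillo and Montúfar (2026) construct open sets of identifiable parameters whenever the input and hidden widths are at least two. Gegenfurtner et al. (2026) describe the generic fibers of three-layer bottleneck networks. All of these results assume equality of functions.

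Less is known about approximate equality. Petersen et al. (2021) show that the realization map is not inverse stable in general, and Berner et al. (2019) prove inverse stability in a Sobolev norm for suitably restricted shallow networks. Tian (2020) gives conditions under which a student network learns the lowest layer of a teacher. To our knowledge, no earlier theorem identifies all layers of a deep network with a tolerance independent of the width.

The phenomenon itself has been widely reported or predicted. Independently trained networks share many features (Li et al., 2016; Huh et al., 2024) and can often be aligned by permutations (Ainsworth et al., 2023). Teachers can be reconstructed experimentally from overparameterized students (Martinelli et al., 2024). Statistical physics predicts that deep students specialize to their teachers when the number of labels is proportional to the number of parameters (Barbier et al., 2025).

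Our proof borrows several ideas. The counting argument of Appendix E is an elementary form of the finiteness of von Neumann dimension (Murray and von Neumann, 1936; cf. Elek and Szabó, 2004). Our flat fields are motivated by second order Poincaré inequalities (Chatterjee, 2009). The sign symmetry used for random networks is standard (cf. Hanin and Nica, 2020).

## 3. Notation and Background

A network $\theta$ of architecture $(n_0,\dots,n_d)$ computes
$$a^0=x,\qquad z^\ell=W^\ell a^{\ell-1}+b^\ell,\qquad a^\ell=\sigma(z^\ell),\qquad F=z^d,$$
where $\sigma$ is the ReLU. It has $N=n_1+\dots+n_{d-1}$ hidden neurons. We stack their pre-activations and activations into vectors $z,a\in\mathbb R^N$. Superscripts select the block of a given layer, and $P_V$ is the coordinate projection onto a set $V$ of neurons. Primes refer to a second network $\theta'$ with the same input and output dimensions. We call $\theta$ the *teacher* and $\theta'$ the *student*.

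We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_{\rm op}$ for the spectral norm. Inputs have the standard Gaussian law $\gamma$, and $\langle f\rangle=\int f\,d\gamma$. Fix a reference width $n$. For scalar $f$, and for vector- or matrix-valued $Y$, put
$$\|f\|_2=\langle f^2\rangle^{1/2},\qquad \|Y\|=\big(\tfrac1n\langle|Y|^2\rangle\big)^{1/2}.$$
When $n_d$ is comparable to $n$, the quantity $\|F-F'\|^2$ is comparable to the mean squared error per output.

The *gate* of neuron $v$ is $D_v=1\{z_v>0\}$, and $D=\mathrm{diag}(D_v)$. Define
$$X^\ell=W^\ell D^{\ell-1}\cdots D^1W^1,\qquad G^\ell=W^dD^{d-1}\cdots D^{\ell+1}W^{\ell+1}.$$
Stacking over hidden layers gives the $N\times n_0$ matrix $X$ with rows $\nabla z_v$, and the $n_d\times N$ matrix $G$ with columns $G_v=\partial F/\partial a_v$.

**Definition 3.1.** A network is *$K$-bounded* if $d\le K$, all widths are at most $Kn$, and $|W^\ell|_{\rm op}\le K$ for all $\ell$. Its biases are arbitrary.

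**Definition 3.2.** A $K$-bounded network with $d\ge2$, all widths at least $n$, and $\|z\|\le K$ is *$(K,\mu)$-incoherent* if the following hold.

- **(I1)** There is a constant matrix $Q$ with $|Q|_{\rm op}\le K$ such that, outside a set of inputs of measure at most $\mu$, all entries of $XQ-I$ lie in $[-\mu,\mu]$.
- **(I2)** Outside a set of inputs of measure at most $\mu$, we have $|G_v|\ge1/K$ for all $v$ and $|G_u\cdot G_v|\le\mu$ for all $u\ne v$.
- **(I3)** For all sets $U$ in layer $\ell-1$ and $V$ in layer $\ell$, where $1\le\ell\le d$,
$$|P_VW^\ell P_U|^2\ge\frac{\#U\,\#V}{Kn}-\mu n,\qquad\text{and, if }\ell<d,\qquad |W^{\ell+1}P_VW^\ell|^2\ge\frac{\#V}{K}-\mu n.$$

We denote the columns of $Q$ by $q_v$. Condition (I1) says that moving the input along $q_v$ changes $z_v$ at unit rate and changes every other neuron slowly. Condition (I2) says that different neurons act on the output in nearly orthogonal directions. Condition (I3) says that adjacent layers are densely connected.

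## 4. Main Results

**Theorem 4.1.** For all $K\ge1$ and $\delta>0$ there is an $\varepsilon>0$ such that the following holds for every $n$. Let $\theta$ be $(K,\varepsilon)$-incoherent, and let $\theta'$ be any $K$-bounded network with
$$\|F-F'\|\le\varepsilon\qquad\text{and}\qquad N'\le N+\varepsilon n.$$
Then $d'=d$. Moreover, for each hidden layer $\ell$ there are a set $V_\ell$ of its neurons, an injection $\pi$ of $V_\ell$ into layer $\ell$ of $\theta'$, and scalings $\lambda_v>0$, such that:

1. $V_\ell$ and $\pi(V_\ell)$ each omit at most $\delta n$ neurons of their layer;
2. $\|z_v-\lambda_v^{-1}z'_{\pi(v)}\|_2\le\delta$ for all $v\in V_\ell$;
3. for $1\le\ell\le d$,
$$\sum_{v\in V_\ell,\ u\in V_{\ell-1}}\big(W^\ell_{vu}-\lambda_v^{-1}W'^{\ell}_{\pi(v)\pi(u)}\lambda_u\big)^2\le\delta n.$$

Here $V_0$ and $V_d$ consist of all inputs and all outputs, on which $\pi$ is the identity and $\lambda=1$.

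For scale, $\|z_v\|_2$ and $|W^\ell|^2/n$ are bounded below by positive constants depending only on $K$.

**Theorem 4.2.** For all $K\ge 1$ and $\delta>0$ there are $\varepsilon>0$ and $M$ such that the following holds for every $n$. Let $\theta$ be $(K,\varepsilon)$-incoherent, and let $\theta'$ be any $K$-bounded network with $\|F-F'\|\le\varepsilon$. Then $d'\ge d$, and
$$\|z-B_1z'-B_2a'-c\|\le\delta$$
for a vector $c$ and matrices $B_1,B_2$ with entries in $[-M,M]$ and at most $M$ nonzero entries in each row and column. The rows belonging to layer $\ell$ of $\theta$ use only layers $1,\dots,\ell+d'-d$ of $\theta'$.

Incoherence persists when $K$ increases, so the student's depth, widths and norms may exceed the teacher's by any constant factor.

**Proposition 4.3.** Fix $K_0$. Let $2\le d\le K_0$ and $n\le n_\ell\le K_0n$ for all $\ell$. Draw the weights of layer $\ell$ independently from $\mathcal N(0,2/n_{\ell-1})$, and the biases independently from a centered normal law of variance at most $K_0$. For some $K=K(K_0)$, the network is $(K,n^{-1/3})$-incoherent with probability $1-O(1/n)$.

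**Corollary 4.4.** For all $K\ge 1$ and $\delta>0$ there are $\beta,\mu>0$ and $M_0$ with the following property. Let $\theta$ be $(K,\mu)$-incoherent. Draw $m\ge M_0n$ inputs $x_j\sim\gamma$ with labels $y_j=F(x_j)+\xi_j$, where the noise is i.i.d. centered Gaussian with variance at most $K$ per coordinate. With probability at least $1-e^{-n^2}$, the following holds for all $K$-bounded $\theta'$ with $|b'^\ell|\le K\sqrt n$. If the training loss $\frac1{mn}\sum_j|F'(x_j)-y_j|^2$ exceeds that of $\theta$ by at most $\beta$, then $\theta'$ satisfies the conclusion of Theorem 4.2. If also $N'\le N$, it satisfies that of Theorem 4.1.

**Proof Sketch:** We restrict both networks to the lines $x+tq_v$. On such a line the teacher has essentially one bend, at $z_v=0$. The Jacobians of bounded networks are uniformly stable under noise, so closeness of the functions implies closeness of the Jacobians. Hence the student reproduces the bend on most lines (Appendix A).

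The main step is a structure theorem for *every* bounded network (Proposition C.1). Up to a negligible error, a typical pre-activation is a sparse linear combination of earlier activations plus a function whose gradient varies slowly. It follows that only a few student neurons are responsible for each bend.

Comparing the jumps of the two Jacobians shows that $\nabla z_v$ lies, at most inputs, near the span of a few of these slowly varying gradients. Inner products of slowly varying fields are nearly constant, so the coefficients can be taken independent of $x$. This gives Theorem 4.2 (Appendix D).

If the student has no spare neurons, a dimension count shows that its bends cannot cancel (Appendix E). A student neuron can then bend on the line only where the teacher does. In the first student layer that responds to $q_v$, a responding neuron has constant slope along $q_v$ and vanishes where $z_v$ does. It is therefore a multiple of $z_v$. The layers and weights follow by linear algebra (Appendix F). Proposition 4.3 and Corollary 4.4 are proved in Appendix G. ∎

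## 5. Mechanisms by Which Approximate Symmetries Arise

The following operations change the function little or not at all. Each explains a feature of the theorems.

1. *Discarding a few neurons.* Replacing $k$ activations by their means changes $F$ by $O(\sqrt{k/n})$ in $\|\cdot\|$, by the Poincaré inequality. So Theorem 4.1 must allow exceptional neurons.

2. *Trading biases for weights.* Suppose $\bar a=\langle a^{\ell-1}\rangle$ has norm of order $\sqrt n$, and let $|c|\le\sqrt n$. Replace $b^\ell$ by $b^\ell-c$ and $W^\ell$ by $W^\ell+c\bar a^{\sf T}/|\bar a|^2$. Then $z^\ell$ changes by $c\,\bar a\cdot(a^{\ell-1}-\bar a)/|\bar a|^2$, which has norm $O(n^{-1/2})$. So every bias in the layer can move by a constant at vanishing cost. The function determines the means $\langle z_v\rangle$ stably, but not the biases.

3. *Splitting a neuron into three.* Checking the two signs of $y$ gives
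$$\sigma(z)=\sigma(z+\sigma(y))+\sigma(z-\sigma(-y))-\sigma(z+y).$$
Take $z=z_v$ and let $y$ be a pre-activation of the preceding layer. A constant-factor increase in width then replaces each neuron of a layer by three others, none a multiple of it. So the size restriction in Theorem 4.1 is needed. Each $z_v$ remains a sparse linear combination, as Theorem 4.2 requires.

4. *Reversing neurons below a narrow output.* If $n_d=1$, replacing $z_v$ by $-z_v$ on any subset of the last hidden layer changes $F$ by a single affine function of the preceding layer. One extra neuron with a large bias restores this function to any accuracy. So Theorem 4.1 needs a hypothesis on the output width.

## 6. Conclusions and Further Questions

For incoherent networks, including those at standard initialization, approximate knowledge of the function determines most of the neurons and most of the weight matrices, uniformly in the width. In particular, two bounded students of the teacher's size that both fit it well are close to each other up to (P) and (S), however they were trained.

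Several questions remain. Our proof uses compactness and gives no explicit dependence of $\varepsilon$ on $\delta$. It uses Gaussian inputs and a wide output layer. For scalar outputs, we do not know whether mechanism 4 is the only additional obstruction. We also do not know whether the bound on the student's spectral norms can be removed. Finally, the incoherence conditions are deterministic, and it would be useful to measure how well trained networks satisfy them.

## A. Analytic Background and Regularity of Bounded Networks

Constants $C,c>0$ never depend on $n$ or on the particular networks. We use three standard facts about $\gamma$ (Bogachev, 1998):

- the Poincaré inequality, $\mathrm{Var}f\le\langle|\nabla f|^2\rangle$;
- concentration, $\gamma(|f-\langle f\rangle|>s)\le2e^{-s^2/2}$ for 1-Lipschitz $f$;
- the shift inequality, which follows from Cauchy–Schwarz:
$$\gamma(x:x+q\in\mathcal A)\le e^{|q|^2/2}\gamma(\mathcal A)^{1/2}.\tag{1}$$

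We write $\mathrm{clip}_\eta$ for entrywise truncation to $[-\eta,\eta]$, and $Z_\eta=\mathrm{diag}(1\{|z_v|\le\eta\})$.

A *readout* of layers $0,\dots,k$ is a map $f=\sum_{j\le k}Y^ja^j+c$, where the $Y^j$ are constant matrices of bounded spectral norm. Each $z^\ell$ is a readout. Define $G_f^k=Y^k$, then $G_f^j=Y^j+G_f^{j+1}D^{j+1}W^{j+1}$ for $j<k$, and $G_f^j=0$ for $j>k$. Stack the hidden blocks into $G_f$, so that $G_F=G$. The matrices $X$ and $G_f$ have bounded spectral norm.

Put $\rho(x,y)=a(y)-D(x)z(y)$. Thus $\rho_u=|z_u(y)|$ if the gate of $u$ differs between $x$ and $y$, and $\rho_u=0$ otherwise. We have
$$a^j(y)-a^j(x)=D^j(x)W^j\big(a^{j-1}(y)-a^{j-1}(x)\big)+\rho^j(x,y),$$
$$\nabla a^j(y)-\nabla a^j(x)=D^j(y)W^j\big(\nabla a^{j-1}(y)-\nabla a^{j-1}(x)\big)+\big(D^j(y)-D^j(x)\big)X^j(x).\tag{2}$$
Iterating gives, for every readout,
$$f(y)-f(x)-\nabla f(x)(y-x)=G_f(x)\rho(x,y),\tag{3}$$
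$$\nabla f(y)-\nabla f(x)=G_f(y)\big(D(y)-D(x)\big)X(x).\tag{4}$$

For $0<h<1$, let $y=x\cos h+\xi\sin h$ with $x,\xi\sim\gamma$ independent, and let $T_hf(x)=\mathbb E[f(y)\mid x]$. Let $(\cdot,\cdot)$ be the inner product of $\|\cdot\|$. For Lipschitz maps $f,g$ with Hermite components $f_k,g_k$, we have $(\nabla f,T_h\nabla g)=\sum_kk(\cos h)^{k-1}(f_k,g_k)$. Since $\sqrt k(\cos h)^{k-1}\le C/h$,
$$|(\nabla f,\nabla g)|\le\|\nabla f\|\,\|\nabla g-T_h\nabla g\|+\frac Ch\|f\|\,\|\nabla g\|.\tag{5}$$
By Jensen's inequality, $\|\nabla g-T_h\nabla g\|^2\le\frac1n\mathbb E|\nabla g(y)-\nabla g(x)|^2$.

**Lemma A.1.** Uniformly over all $n$ and all $K$-bounded networks:

(a) $\frac1n\mathbb E|\nabla a^\ell(y)-\nabla a^\ell(x)|^2\to0$ as $h\to0$;

(b) $\|Z_\eta X\|\to0$ as $\eta\to0$.

*Proof.* Part (a) is trivial for $\ell=0$. Assume it for $\ell-1$, so that it also holds for $X^\ell=W^\ell\nabla a^{\ell-1}$. Apply (5) with $f=\mathrm{clip}_\eta z^\ell$, $g=z^\ell$ and $h=\sqrt\eta$. The left side is $\|Z^\ell_\eta X^\ell\|^2$, and $\|f\|\le C\eta$. This proves (b) for layer $\ell$.

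The gate of $u$ can differ between $x$ and $y$ only if $|z_u(x)|\le\sqrt h$ or $|z_u(y)-z_u(x)|>\sqrt h$. The second event has probability at most $Ch$, because $\mathbb E|z_u(y)-z_u(x)|^2\le h^2\langle|\nabla z_u|^2\rangle$. So the last term of (2) has normalized mean square at most $\|Z^\ell_{\sqrt h}X^\ell\|^2+Ch$. This proves (a) for $\ell$. ∎

**Corollary A.2.** If $f_i$ is a sequence of differences of readouts of $K$-bounded networks and $\|f_i\|\to0$, then $\|\nabla f_i\|\to0$.

*Proof.* Take $f=g=f_i$ in (5), let $i\to\infty$, and then let $h\to0$. ∎

## B. Sparse, Diffuse and Flat Fields

We prove both theorems by contradiction. If one fails for some $K,\delta$, then for each $i$ there is a counterexample with $\varepsilon=1/i$ (and $M=i$ for Theorem 4.2). Fix a nonprincipal ultrafilter and take all limits in $i$ along it. It suffices to show that the conclusion holds for a set of indices in the ultrafilter.

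Through Appendix F, every object is a sequence indexed by $i$, and we suppress the index. We may assume that $d$ and $d'$ are constant. The *density* of a set $V$ of neurons is $\lim\#V/n$.

An array $\xi_v(x)$ indexed by teacher neurons is *negligible* if it tends to zero in probability, where $v$ is uniform and $x\sim\gamma$. By (1), if $\xi_v(x)$ is negligible, or small in probability, then so is $\xi_v(x+tq_v)$, uniformly for bounded $t$. We call this *shifting*.

A *field* is a sequence of matrix-valued functions of $x$ with $O(n)$ rows and columns and finite limiting norm. From now on $\|Y\|$ denotes this limit, and $Y\approx Y'$ means $\|Y-Y'\|=0$. Modulo $\approx$, the fields of a given shape form an ultraproduct of Hilbert spaces, which is a Hilbert space (Heinrich, 1980). Limits of fields are taken in this space.

**Definition B.1.** A *pattern* is a sequence of sets of matrix positions, independent of $x$, with a bounded number of positions in each row and column. A field $Y$ is:

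- *constant* if it does not depend on $x$;
- *bounded* if its spectral norm is bounded uniformly in $i$ and $x$, and *tame* if it is a limit of bounded fields;
- *banded* if it has bounded entries and is supported on a pattern, and *sparse* if it is a limit of banded fields;
- *diffuse* if $Y\approx\mathrm{clip}_\alpha Y$ for every $\alpha>0$;
- *flat* if, for every $\beta>0$, it is within $\beta$ of a field each of whose rows is a $\beta$-Lipschitz function of $x$.

The following facts are used throughout.

**(F1)** Banded fields are bounded, and they are closed under sums, products and transposes. The tame, sparse, diffuse and flat fields each form a closed subspace. Multiplication by a bounded field is continuous and preserves tameness. Flatness is preserved by right multiplication by a constant bounded field, and by left multiplication by a constant banded field. A constant sparse field is a limit of constant banded fields, by averaging over $x$.

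**(F2)** Let $Y$ be tame. If the fields $B_k$ have a common spectral bound and $\|B_k\|\to0$, then $YB_k\to0$ and $B_kY\to0$. This is clear for bounded $Y$ and follows in general by approximation.

**(F3)** A diffuse field is $\approx0$ on every pattern, so diffuse fields are orthogonal to sparse ones. The sums of a sparse and a diffuse field therefore form a closed subspace, and each such sum has a well-defined *sparse part*. A banded field times a diffuse field is diffuse.

**Lemma B.2.** A tame flat field is the sum of a constant sparse field and a diffuse field.

*Proof.* For a $\beta$-Lipschitz scalar function $f$ of mean zero, the Poincaré inequality gives
$$\langle f^4\rangle=\mathrm{Var}(f^2)+\langle f^2\rangle^2\le5\beta^2\langle f^2\rangle.$$
Apply this to the centered entries of the Lipschitz approximants of $Y$, and use $|s-\mathrm{clip}_\alpha s|^2\le s^4/\alpha^2$. Letting $\beta\to0$ shows that $Y-\langle Y\rangle$ is diffuse.

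The field $\langle Y\rangle$ is a limit of constant bounded fields, so by (F3) it suffices to decompose such a field $B$. Let $B_\alpha$ retain the entries of absolute value greater than $\alpha$. It is banded. For $\alpha'<\alpha$ we have $\|B_{\alpha'}-B_\alpha\|^2=\|B_{\alpha'}\|^2-\|B_\alpha\|^2$. Hence $B_\alpha$ converges as $\alpha\to0$, and the limit of $B-B_\alpha$ is diffuse. ∎

## C. The Structure of Bounded Networks

Proposition C.1 and Lemma C.2 apply to both the teacher and the student. In either case, $Q$ is the teacher's matrix from (I1).

**Proposition C.1.** There are a tame flat field $\Phi$ and a constant sparse field $S$, whose block $S^{\ell j}$ vanishes unless $j<\ell$, such that
$$X\approx SDX+\Phi.\tag{6}$$

*Proof.* Recall that $\nabla a^j=D^jX^j$. We show by induction on $k$ that, for every tame flat $Y$,
$$Y\nabla a^k\approx\sum_{j=1}^kS^j\nabla a^j+\Phi$$
with $S^j$ constant sparse and $\Phi$ tame flat. Taking $Y=W^\ell$ and $k=\ell-1$ then proves the proposition. The case $k=0$ is trivial.

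By Lemma B.2, write $Y\approx S^k+Y^\circ$, where $Y^\circ$ is diffuse, tame and flat. Let $\chi$ be the continuous function that is $0$ on $(-\infty,1]$, is $1$ on $[2,\infty)$, and is linear in between. Put $D_\eta=\mathrm{diag}(\chi(z^k/\eta))$.

The field $Y^\circ D_\eta$ is flat. To see this, take an approximant within $\beta$ of $Y^\circ$ with $\beta$-Lipschitz rows, and clip its entries at $\beta$. Its rows remain $\beta$-Lipschitz, and it remains within $\beta$ of $Y^\circ$ because $Y^\circ$ is diffuse. After multiplication by $D_\eta$, its rows are $(\beta+C\beta/\eta)$-Lipschitz. Now let $\beta\to0$.

As $\eta$ decreases, each entry of $Y^\circ D_\eta$ keeps its sign and increases in absolute value. So for $\eta'<\eta$,
$$\|Y^\circ D_{\eta'}-Y^\circ D_\eta\|^2\le\|Y^\circ D_{\eta'}\|^2-\|Y^\circ D_\eta\|^2.$$
Thus $Y^\circ D_\eta$ converges to a tame flat field $\hat Y$. By Lemma A.1(b) and (F2), $Y^\circ(D^k-D_\eta)X^k\to0$. Therefore
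$$Y\nabla a^k\approx S^k\nabla a^k+(\hat YW^k)\nabla a^{k-1},$$
and the inductive hypothesis applies to $\hat YW^k$. ∎

Let $\Lambda$ be the constant sparse part of $\Phi Q$, given by Lemma B.2. Let $R_t$ be the field whose column $v$ is $\rho(x,x+tq_v)$. Its columns have norm at most $C|t|$.

**Lemma C.2.** Let $V$ be a set of teacher neurons, and fix $t\in\mathbb R$.

(a) $XQ$ is the sum of a sparse and a diffuse field. If $\Lambda^jP_V\approx0$ for all $j<k$, then $(X^jQ-\Lambda^j)P_V$ is diffuse for all hidden layers $j\le k$.

(b) For all $\eta,\beta>0$ there is a pattern $E$ such that, with limiting probability at least $1-\beta$ over $(v,x)$,
$$|z_u(x+tq_v)-z_u(x)|\le\eta\quad\text{for all }u\text{ with }(u,v)\notin E.$$

(c) $R_t$ is sparse.

If the sparse part of $XQP_V$ is supported on a pattern $E_0$, then for $v\in V$ we may always take $E=E_0$ in (b), and $R_tP_V\approx0$ off $E_0$.

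*Proof.* (a) By (6), $X^\ell Q\approx\sum_{j<\ell}S^{\ell j}D^jX^jQ+\Phi^\ell Q$. Approximate $S^{\ell j}$ by banded fields and induct on $\ell$, using (F3).

(b) Choose $E$ so that the sparse part of $XQ$ has small norm off $E$. Then $\max_{u:(u,v)\notin E}|(XQ)_{uv}|$ is bounded and small in probability. Shift, and integrate along the segment.

(c) Put $y=x+tq_v$. On the event in (b), suppose that $(u,v)\notin E$ and $\rho_u\ne0$. Then $z_u(x)$ and $z_u(y)$ lie in $[-\eta,\eta]$, weakly on opposite sides of $0$. Hence
$$\rho_u\le|\mathrm{clip}_\eta z_u(y)-\mathrm{clip}_\eta z_u(x)|.$$
The vector of these differences is $\int_0^t(Z_\eta Xq_v)(x+sq_v)\,ds$. Its norm tends to zero in probability as $\eta\to0$, by Lemma A.1(b) and shifting. So $R_t$ has arbitrarily small norm off a suitable pattern.

The last assertion follows by taking $E=E_0$ in both arguments. ∎

**Lemma C.3.** For the teacher:

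(a) $z_v(x+tq_v)-z_v(x)-t$ is negligible;

(b) $R_t\approx\mathrm{diag}(r_v(t))$, where $r_v(t)=\sigma(z_v+t)-(z_v+t)D_v$;

(c) $X$ is flat.

*Proof.* Part (a) follows from (I1) by shifting and integrating. By (I1), the sparse part of $XQ$ is $I$. So Lemma C.2 applies with $E_0$ the diagonal, and (b) follows from (a).

For (c), multiply (6) by $Q$ and take sparse parts. This gives $I\approx SD+\Lambda$, and hence $S(D-\langle D\rangle)\approx0$. Let $V_\alpha=\{v:\mathrm{Var}\,D_v\le\alpha\}$. Then $S\approx SP_{V_\alpha}$ for every $\alpha>0$.

For $v\in V_\alpha$, inequality (1) shows that the two gates $D_v(x\pm tq_v)$ agree except with probability $C_t\sqrt\alpha$. By (a) and $\|z\|\le K$, they disagree for all but a fraction $C/t^2$ of the pairs $(v,x)$. Hence the density of $V_\alpha$ tends to zero with $\alpha$. By (F2), $S\approx0$, so $X\approx\Phi$. ∎

## D. Larger Students: Proof of Theorem 4.2

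For $0\le k<d'$, let $\mathcal L_k$ be the closure of the Jacobians of readouts of student layers $0,\dots,k$. Let $\mathcal Y_k$ be the closure of the fields $B\Phi'$, where $B$ is constant, banded, and uses only student layers $1,\dots,k$. In particular $\mathcal Y_0=\{0\}$.

By (6), every element of $\mathcal Y_k$ is a limit of Jacobians of maps $B_1z'+B_2a'$, with $B_1,B_2$ constant and banded. Here $B_1$ uses layers up to $k$ and $B_2$ uses layers up to $k-1$. Thus $\mathcal Y_k\subseteq\mathcal L_{k-1}$ for $k\ge1$.

**Proposition D.1.** Let $1\le\ell<d$. If $X^{\ell+1}\in\mathcal L_k$, then $X^\ell\in\mathcal Y_k$.

*Proof.* In this proof, $v$ ranges over teacher layer $\ell$, and we discard student layers beyond $k$. Let $\Psi$, with rows $\psi_v$, be $X^\ell$ minus its orthogonal projection onto $\mathcal Y_k$. It is tame and flat by Lemma C.3(c) and (F1). We must show that $\Psi\approx0$.

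*Step 1: orthogonality holds pointwise.* Let $B$ be banded, possibly depending on $x$. If $\tilde\psi$ and $\tilde\phi$ are $\beta$-Lipschitz vector functions, the Poincaré inequality gives
$$\mathrm{Var}(\tilde\psi\cdot\tilde\phi)\le2\beta^2\langle|\tilde\psi|^2+|\tilde\phi|^2\rangle.$$
Apply this to rows of the approximants of $\Psi$ and $\Phi'$, sum over the pattern of $B$, and let $\beta\to0$. We obtain
$$(\Psi,B\Phi')=(\Psi,\langle B\rangle\Phi')=0.$$
By (6) and induction on the student's layers, $(\Psi,BX')=0$ for every banded $B$. Take $B$ to be $\mathrm{clip}_1(\Psi X'^{\sf T})$ restricted to a pattern $E$. It follows that
$$\max_{u:(v,u)\in E}|\psi_v\cdot\nabla z'_u|\quad\text{is negligible for every pattern }E.\tag{7}$$

*Step 2: the student does not bend in the direction $\psi_v$.* Fix $t$, and put $y=x+tq_v$ and $\psi_v=\psi_v(x)$. For a student readout $f$, identity (4) gives
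$$|(\nabla f(y)-\nabla f(x))\psi_v|\le C_f\,|(D'(y)-D'(x))X'(x)\psi_v|.$$
On the event of Lemma C.2(b), a gate $u$ that changes either is paired with $v$ by the pattern or has $|z'_u(x)|\le\eta$. Gates of the first kind contribute negligibly by (7). Those of the second kind contribute at most $|Z'_\eta X'\psi_v|$, and $\|Z'_\eta X'\Psi^{\sf T}\|\to0$ as $\eta\to0$ by Lemma A.1(b) and (F2). So $(\nabla f(y)-\nabla f(x))\psi_v$ is negligible.

*Step 3: comparison with the teacher.* Let $g_v$ be column $v$ of $W^{\ell+1}$. By (I2), $|g_v|\ge c$. The argument of Step 2, applied to the teacher with the diagonal pattern, shows that up to a negligible error
$$g_v^{\sf T}\big(X^{\ell+1}(y)-X^{\ell+1}(x)\big)\psi_v=|g_v|^2\big(D_v(y)-D_v(x)\big)\,\nabla z_v(x)\cdot\psi_v.\tag{8}$$
The mean square of $|g_v^{\sf T}(X^{\ell+1}-\nabla f)|$ over $(v,x)$ is at most $C\|X^{\ell+1}-\nabla f\|^2$, with $C$ independent of $f$. By hypothesis we can make this arbitrarily small. Shifting and Step 2 then show that the left side of (8) is negligible.

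For all but a fraction $C/t^2$ of the pairs $(v,x)$, the gate of $v$ changes between $x$ and one of the points $x\pm tq_v$. Hence $\nabla z_v\cdot\psi_v$ is negligible. It has bounded mean square, so $\|\Psi\|^2=(X^\ell,\Psi)=0$. ∎

*Proof of Theorem 4.2.* By Corollary A.2, $X^d=\nabla F\approx\nabla F'\in\mathcal L_{d'-1}$. Apply Proposition D.1 for $\ell=d-1,\dots,1$ in turn. At each step $X^\ell\in\mathcal Y_k$ with $k=\ell+d'-d$. Since $X^\ell\not\approx0$ by (I1), we have $k\ge1$, and so $X^\ell\in\mathcal L_{k-1}$. The last step gives $d'\ge d$.

Thus $X$ is within $\delta/2$ of the Jacobian of a map $B_1z'+B_2a'$ of the required form, for some $M$ independent of $i$. The Poincaré inequality supplies the vector $c$. ∎

## E. Counting Neurons

From now on $\lim(N'-N)/n\le0$. With $y=x+tq_v$, the left side of (3) equals $\int_0^t(\nabla f(x+sq_v)-\nabla f(x))q_v\,ds$. Since $(\nabla F-\nabla F')Q\approx0$, shifting and Lemma C.3(b) give
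$$G\,\mathrm{diag}(r_v(t))\approx G'R'_t.\tag{9}$$
Note that $r_v(t)+r_v(-t)=\sigma(|t|-|z_v|)$. Put
$$A=\sum_{t=1}^\infty2^{-t}(R'_t+R'_{-t}),\qquad \bar r_v=\sum_{t=1}^\infty2^{-t}\sigma(t-|z_v|),\qquad \bar G=G\,\mathrm{diag}(\bar r_v).$$
Then $A$ is sparse, $\bar G$ is bounded, and $\bar G\approx G'A$.

**Lemma E.1.** If the fields $Y_k$ are sparse, $|Y_k|_{\rm op}\le1$, and $\bar GY_k\to0$, then $Y_k\to0$.

*Proof.* By (I2), the off-diagonal part of $\bar G^{\sf T}\bar G$ is diffuse. For banded $Y$ it is therefore orthogonal to $YY^{\sf T}$, which gives $\|\bar GY\|\ge K^{-1}\|\mathrm{diag}(\bar r_v)Y\|$. This extends to sparse $Y$ by continuity. The rows of $Y_k$ have norm at most $1$, so
$$\|Y_k\|^2\le(K/\alpha)^2\|\bar GY_k\|^2+C\lim\mathbb P(\bar r_v<\alpha).$$
The last term tends to zero with $\alpha$, because $\|z\|\le K$. ∎

**Proposition E.2.**

(a) $\lim(N'-N)/n=0$.

(b) If $Y$ is sparse and $G'Y\approx0$, then $Y\approx0$.

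(c) The density of the student neurons with $\|z'_u\|_2\notin[\alpha,1/\alpha]$ tends to zero as $\alpha\to0$.

*Proof.* Let $Y$ be as in (b), with $m\ge0$ columns. Put $H=[A\ \ Y]$ and $\Pi_k=(I+kH^{\sf T}H)^{-1}$. Then $|\Pi_k|_{\rm op}\le1$ and $|H\Pi_k|_{\rm op}\le1/(2\sqrt k)$.

The field $\Pi_k$ is sparse. For banded $H$ this follows by polynomial approximation. In general, the identity
$$\Pi_k-\tilde\Pi_k=k\Pi_k(\tilde H-H)^{\sf T}\tilde H\tilde\Pi_k+k\Pi_kH^{\sf T}(\tilde H-H)\tilde\Pi_k$$
shows that $H\mapsto\Pi_k$ is $\sqrt k$-Lipschitz in Frobenius norm, so we can pass to limits.

Let $\Pi_{k,1}$ consist of the first $N$ rows of $\Pi_k$, and $\Pi_{k,2}$ of the last $m$. Then
$$\bar G\Pi_{k,1}\approx G'H\Pi_k-G'Y\Pi_{k,2}\approx G'H\Pi_k\to0.$$
By Lemma E.1, $\Pi_{k,1}\to0$.

(b) The kernel of $H$ has dimension at least $N+m-N'$, so $|\Pi_{k,1}|^2+|\Pi_{k,2}|^2\ge N+m-N'$. The matrix $I-\Pi_{k,2}\Pi_{k,2}^{\sf T}$ thus has eigenvalues in $[0,1]$ and trace at most $|\Pi_{k,1}|^2+N'-N$. Hence it tends to zero. By (F2),
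$$Y=Y(I-\Pi_{k,2}\Pi_{k,2}^{\sf T})+(H\Pi_k-A\Pi_{k,1})\Pi_{k,2}^{\sf T}\to0.$$

(a) Take $m=0$, so that $\Pi_k\to0$, and let $\hat\Pi_k=(I+kAA^{\sf T})^{-1}$. Comparing eigenvalues gives $|\hat\Pi_k|^2=|\Pi_k|^2+N'-N$. This proves (a), and also $\hat\Pi_k\to0$.

(c) Let $P$ project onto the neurons in question. From $I=\hat\Pi_k+kAA^{\sf T}\hat\Pi_k$ we get
$$\|P\|\le\|\hat\Pi_k\|+\sqrt k\,\|PA\|.$$
So it suffices to show that $PR'_t\to0$ as $\alpha\to0$, for each $t$. Since $R'_t$ is sparse with bounded entries, it suffices that each entry in these rows be uniformly small in probability. If $\|z'_u\|_2<\alpha$, this follows from (1) and the bound $(R'_t)_{uv}\le|z'_u(x+tq_v)|$. If $\|z'_u\|_2>1/\alpha$, then $z'_u$ has large mean and bounded variance. Its gate is then constant outside a set of measure $C\alpha^2$, and (1) applies again. ∎

Let $P_t(x)$ project onto the teacher neurons with $z_v(x)(z_v(x)+t)>0$. For these neurons $r_v(t)=0$. By (9) and Proposition E.2(b),
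$$R'_tP_t\approx0\quad\text{for every }t.\tag{10}$$
In words, no student neuron bends along $q_v$ before neuron $v$ does.

## F. Proof of the Main Theorem

### F.1. Matching the neurons

For a teacher neuron $v$, let $e_v$ be the minimum of $\|z_v-\kappa z'_u\|_2$ over student neurons $u$ and $\kappa\in\mathbb R$.

**Proposition F.1.** The array $e_v$ is negligible.

*Proof.* Otherwise $e_v\ge c$ on a set of positive density. Choose a positive-density subset $V$ of it, and $k\in\{1,\dots,d'\}$, such that $\Lambda'^jP_V\approx0$ for all $j<k$ and $k$ is as large as possible.

If $k=d'$, then $X'QP_V$ is diffuse by Lemma C.2(a). The same lemma, with $E_0$ empty, gives $AP_V\approx0$. Then $\bar GP_V\approx0$, which contradicts Lemma E.1. So $k<d'$, and $\Lambda'^kP_V\not\approx0$ by maximality.

This sparse field is nonzero on some pattern. A pattern is a union of boundedly many matchings, so the field is nonzero on a matching $v\mapsto u(v)$. By Lemma C.2(a), on this matching $q_v\cdot\nabla z'_{u(v)}$ differs negligibly from its mean $\lambda_v$. Using Proposition E.2(c), shrink $V$, keeping its density positive, so that for some $\alpha>0$ and all $v\in V$,
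$$|\lambda_v|\ge\alpha,\qquad\|z_v\|_2\le1/\alpha,\qquad\|z'_{u(v)}\|_2\le1/\alpha.$$
Put $\zeta_v=z'_{u(v)}/\lambda_v$. Moving from $x$ to $x+tq_v$ increases both $z_v$ and $\zeta_v$ by $t$, up to a negligible error.

We have $\|z_v-\zeta_v\|_2\ge c$, and both functions have bounded fourth moments by concentration. So with probability bounded below, the point $(z_v,\zeta_v)$ lies in a fixed compact subset of $\mathbb R^2$ that misses the diagonal. This set is covered by finitely many open sets of the form
$$\zeta_v+s<-\beta,\qquad\zeta_v+t>\beta,\qquad(z_v+s)(z_v+t)>\beta,$$
where $s<t$ and $\beta>0$. One of them has probability bounded below.

On that event, up to a negligible exception, $z_v$ has the same sign at $x+sq_v$ and $x+tq_v$, while $z'_{u(v)}$ changes sign. So the entry $(u(v),v)$ of $R'_{t-s}P_{t-s}$, evaluated at $x+sq_v$, is at least $\alpha\beta/2$. By shifting, this contradicts (10). ∎

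Choose minimizers $\pi(v)$ and $\kappa_v$. By Markov's inequality, there is a set $V^*$, whose complement has density zero, on which $e_v\to0$ uniformly.

The functionals $m_v(f)=\langle q_v\cdot\nabla f\rangle=\langle(q_v\cdot x)f\rangle$ satisfy $|m_v(f)|\le K\|f\|_2$. By (I1), $m_v(z_w)-1\{v=w\}\to0$ uniformly. Applying $m_v$ and $m_w$ shows that $\|z_v-\nu z_w\|_2\ge c$ for all $v\ne w$ and all $\nu\in\mathbb R$.

If $\pi(v)=\pi(w)$ and $|\kappa_v|\le|\kappa_w|$, then $z_v$ is within $e_v+e_w$ of a multiple of $z_w$. So $\pi$ is injective on $V^*$. By Proposition E.2(a), its image omits a set of density zero.

Applying $m_v$ also gives $|\kappa_v|\ge c$ on $V^*$. Now set $\lambda_v=1/\kappa_v$, and let $L$ be the constant banded $N'\times N$ field with entry $\lambda_v$ at $(\pi(v),v)$ for $v\in V^*$. By Proposition E.2(c) and $\|z\|\le K$,
$$\text{the density of }\{v\in V^*:|\lambda_v|<\alpha\}\text{ tends to zero with }\alpha.\tag{11}$$
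In particular, $LY\approx0$ implies $Y\approx0$ for bounded $Y$.

Let $L_+$ be the entrywise absolute value of $L$, and let $P_-$ project onto $\{v\in V^*:\lambda_v<0\}$. We have $\sigma(\lambda s)=|\lambda|(\sigma(s)-1\{\lambda<0\}s)$. Apply Corollary A.2 to the matched student neurons. The remaining rows have density zero and bounded norm, so
$$X'\approx LX,\qquad D'X'\approx L_+(DX-P_-X).\tag{12}$$

### F.2. Recovering the layers and weights

**Lemma F.2.** If a teacher readout $f=\sum_jY^ja^j$ has $\nabla f\approx0$, then $Y^j\approx0$ for all $j$.

*Proof.* Otherwise let $\ell$ be the largest index with $Y^\ell\not\approx0$, and drop the later terms. Clearly $\ell\ge1$. For $v$ in layer $\ell$ and $y=x+tq_v$, the left side of (3) is negligible by shifting. By Lemma C.3(b), the right side is $r_v(t)$ times column $v$ of $Y^\ell$, up to a negligible error. Adding the results for $\pm t$ and letting $t\to\infty$ gives $Y^\ell\approx0$, a contradiction. ∎

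*Proof of Theorem 4.1.* Index matrices by all units: input, hidden and output. Let $\mathbf W$ be the square matrix of all weights. Let $\mathbf J$ have row blocks $I$, $DX$ and $0$, so that $\mathbf{WJ}$ has row blocks $0$, $X$ and $\nabla F$. Extend $L$ and $L_+$ by the identity on inputs and outputs, and extend $P_-$ by zero. Then (12) and $\nabla F\approx\nabla F'$ read
$$\mathbf W'\mathbf J'\approx L\mathbf{WJ},\qquad\mathbf J'\approx L_+(I-P_-\mathbf W)\mathbf J.$$
The constant bounded field $Y=\mathbf W'L_+(I-P_-\mathbf W)-L\mathbf W$ therefore satisfies $Y\mathbf J\approx0$, and its output columns vanish. By Lemma F.2, $Y\approx0$. Since $P_-\mathbf W$ is nilpotent,
$$\mathbf W'L_+\approx L(\mathbf W+\mathbf WP_-\mathbf W+\cdots).\tag{13}$$

We claim that $\pi$ maps teacher layer $\ell$ into student layer $\ell$, up to density zero. This holds for $\ell=0$. Assume it for $\ell-1$, and let $U$ be the units of layer $\ell-1$ that are mapped correctly. Let $V$ be the matched units of layer $\ell$ that are mapped to a different layer.

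The student has weights only between consecutive layers, so the block $(\pi(V),U)$ of the left side of (13) vanishes. Hence $P_VW^\ell P_U\approx0$, and $V$ has density zero by (I3). This proves the claim. The case $\ell=d$ gives $d'=d$.

Next, the block of (13) from layer $\ell-1$ to layer $\ell+1$ gives $W^{\ell+1}P_-^\ell W^\ell\approx0$. By (I3), $P_-\approx0$. The blocks between consecutive layers give $W'^\ell L_+^{\ell-1}\approx L^\ell W^\ell$.

Finally, let $V_\ell$ consist of the neurons of $V^*$ in layer $\ell$ that are mapped to layer $\ell$ and have $\lambda_v\ge\alpha$. By (11), conclusion 1 holds if $\alpha$ is small enough. For this fixed $\alpha$, the errors in conclusion 2 tend to zero uniformly, and the sums in conclusion 3, divided by $n$, tend to zero. So the conclusion holds for a set of indices in the ultrafilter, which is the desired contradiction. ∎

## G. Random Networks and Finite Samples

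We use the standard bounds on norms of Gaussian matrices and the Bernstein and Hanson–Wright inequalities (Vershynin, 2018, Chapters 2, 4 and 6).

*Proof of Proposition 4.3.* With probability $1-Ce^{-cn}$, we have $|W^\ell|_{\rm op}\le C$ and $|b^\ell|\le C\sqrt n$ for all $\ell$. Hence $\|z\|\le C$.

Fix $x\ne0$ and put $\tau=\sqrt{\log n/n}$. We expose the layers in order. Each estimate below fails with probability at most $n^{-10}$ if its constant is large enough. Given a nonzero preceding layer, the gates of layer $\ell$ are independent fair bits. So a fraction $\frac12+O(\tau)$ of each layer is active.

(I1) Let $\Gamma^{k\ell}=X^k(W^\ell\cdots W^1)^{\sf T}$. If $k\ne\ell$, the matrix $W^{\max(k,\ell)}$ occurs once in this product, at one end, and is independent of the remaining factor. That factor has bounded spectral norm, so all entries of $\Gamma^{k\ell}$ are $O(\tau)$.

Also $\Gamma^{\ell\ell}=W^\ell B(W^\ell)^{\sf T}$, where $B=I$ for $\ell=1$ and $B=D^{\ell-1}\Gamma^{\ell-1,\ell-1}$ otherwise. Inductively $\operatorname{tr}B=n_{\ell-1}(1+O(\tau))$. The Hanson–Wright inequality then gives $\Gamma^{\ell\ell}=2I+O(\tau)$ entrywise. Take $Q$ to have blocks $\frac12(W^\ell\cdots W^1)^{\sf T}$.

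(I2) Let $p,p'$ be bounded vectors determined by the layers before $\ell$, and let $w_j$ be a row of $W^\ell$. The symmetry $(w_j,b_j)\mapsto-(w_j,b_j)$ shows that $D_j(w_j\cdot p)(w_j\cdot p')$ has conditional mean $p\cdot p'/n_{\ell-1}$. By Bernstein's inequality,
$$(D^\ell W^\ell p)\cdot(D^\ell W^\ell p')=\frac{n_\ell}{n_{\ell-1}}\,p\cdot p'+O(\tau).$$
At the output layer, which has no gates, the factor is doubled. Moreover, all entries of $W^\ell p$ are $O(\tau)$.

The column $G_v$ is obtained by propagating the coordinate vector of $v$ in this way. If $u$ lies in an earlier layer than $v$, the vector propagated from $u$ has entry $O(\tau)$ at $v$. Therefore $G_u\cdot G_v=O(\tau)$ for $u\ne v$, and $|G_v|^2=2n_d/n_\ell+O(\tau)$ for $v$ in layer $\ell$.

A union bound over neurons, Fubini's theorem and Markov's inequality show that, with probability $1-O(1/n)$, these estimates hold outside a set of inputs of measure $1/n$.

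(I3) For fixed $U,V$, the norm $|P_VW^\ell P_U|$ is an $O(n^{-1/2})$-Lipschitz function of standard Gaussian variables, with mean square $2\#U\#V/n_{\ell-1}$. For a large constant $C$, it is within $C$ of its root mean square except with probability $e^{-cC^2n}$. A union bound over the $e^{O(n)}$ pairs $U,V$ gives the first inequality. Conditioning on $W^\ell$ and arguing in the same way with $W^{\ell+1}$ gives the second. ∎

*Proof of Corollary 4.4.* Write $\Delta=F'-F$ and $h^2=\frac1{mn}\sum_j|\Delta(x_j)|^2$. For each possible architecture, take nets of the weight matrices in spectral norm and of the biases in Euclidean norm. This gives a family of at most $e^{C_\beta n^2}$ students such that every admissible $F'$ is within $\beta(\sqrt n+|x|)$ of one of them at all $x$.

For a fixed student, $\sqrt{mn}\,h$ is a $C$-Lipschitz function of $(x_1,\dots,x_m)$, with mean square $mn\|\Delta\|^2$. For $M_0$ large, concentration shows that, except with probability $e^{-c\beta^2mn}$,
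$$h\ge\|\Delta\|-\beta,\qquad\frac1{mn}\sum_j\xi_j\cdot\Delta(x_j)\le\beta h.$$
Also $\sum_j(|x_j|^2+|\xi_j|^2)\le Cmn$ except with probability $e^{-mn}$. Take a union bound over the net, enlarging $M_0$ if necessary. With probability at least $1-e^{-n^2}$, every admissible student satisfies
$$h\ge\|\Delta\|-C\beta,\qquad\frac1{mn}\sum_j\xi_j\cdot\Delta(x_j)\le C\beta(1+h).$$
The excess training loss is $h^2-\frac2{mn}\sum_j\xi_j\cdot\Delta(x_j)$. If it is at most $\beta$, then $h^2\le C\beta(1+h)$, and so $\|\Delta\|\le C\sqrt\beta$. For small enough $\beta$ and $\mu$, Theorems 4.1 and 4.2 apply. ∎
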